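# Hidden Convexity for Solution Maps of Bilateral and Vector-Valued Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution map of the obstacle problem with a lower obstacle is pointwise convex, and that of the bilateral problem is not. We show that the latter is nevertheless always a difference of two pointwise convex Lipschitz maps from $L^p(\Omega)$ to $H_0^1(\Omega)$. The bounds are independent of the obstacles, which may be merely measurable and may touch. Along every line $u+th$ of loads, the derivative of the solution has total variation at most $2(-\Delta)^{-1}|h|$, and this is sharp. For systems in dimension $d\ge2$ that are constrained to a polyhedron with the origin in its interior, such a decomposition exists if and only if no dihedral angle is obtuse. One obtuse angle already yields smooth $u$ and $h$ for which the derivative has infinite $q$-variation for all $q<2$. As applications, we obtain a Newton differentiability result for systems and the global convergence of a primal-dual active set method for two-sided and simplex constraints.

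## 1. Introduction and summary of results

We study the curvature of the solution map $S\colon u\mapsto y$ of the variational inequality

$$
y\in K,\qquad \langle-\Delta y-u,v-y\rangle\ge0\qquad\forall v\in K. \tag{VI}
$$

The problem is posed on a nonempty open bounded set $\Omega\subset\mathbb R^d$, and

$$
K:=\{v\in H_0^1(\Omega)^m\mid n_i\cdot v\le b_i\text{ a.e. in }\Omega,\ i=1,\dots,k\}\neq\emptyset \tag{1.1}
$$

is given by unit vectors $n_i\in\mathbb R^m$ and measurable functions $b_i\colon\Omega\to(-\infty,\infty]$. The guiding example is the *bilateral case* $\psi\le v\le\phi$, in which $m=1$, $n_1=1$, and $n_2=-1$. Its solution map is in general neither convex nor concave. We ask whether it is a difference of pointwise convex maps, and which feature of the constraint decides this. The answer is the angle condition

$$
n_i\cdot n_j\le0\qquad\forall i\ne j. \tag{1.2}
$$

It holds in the bilateral case, for ordered membranes $v_1\le\dots\le v_m$, and for regular (Gibbs) simplices.

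There are two main results. First, under (1.2), $S$ is an affine map minus $\sum_iC_in_i$ with pointwise convex maps $C_i$ whose Lipschitz bounds do not depend on the $b_i$ (Theorem 5.4). In the bilateral case, this gives the sharp pointwise estimate

$$
\operatorname{Var}_{t\in\mathbb R}\ \partial_tS(u+th)\le2(-\Delta)^{-1}|h| \tag{1.3}
$$

for arbitrary obstacles (Corollary 5.5). Second, (1.2) is necessary for $d\ge2$. If a fixed polyhedron with the origin in its interior violates it, then $S$ has infinite curvature along a line of smooth loads (Theorem 6.4).

We next describe how this relates to earlier work. Pointwise convexity underlies the differentiability results for unilateral problems in [7, 8]; see also [5]. Christof and Wachsmuth [9] considered the bilateral problem to be out of reach of such arguments. They proved its Newton differentiability, for regular and uniformly separated obstacles, by treating the two signed parts of the multiplier as an implicit function $\Phi$ and by estimating angles between subspaces of $H^{-1}(\Omega)$. Blomeyer and Christof [2] recently took a related route for the parabolic problem, again because convexity appeared to be confined to one obstacle. Our starting point is that, up to sign, the potentials of both components of $\Phi$ are convex (Theorem 3.2).

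That starting point has precursors in other fields. Under Mokobodzki's condition, the value of a Dynkin game is a difference of two minimal supermartingales [1]. These are the values of an optimal switching problem [15], so their convexity in the data is implicit there. Least-element descriptions are also known for box-constrained problems with Z-matrices [17] and for the reflection maps of queueing theory [6]. For general obstacles, however, the multiplier need not be a measure and has no positive or negative part. We overcome this with a stability estimate that is uniform in the obstacles.

Condition (1.2) appears in the work of Brokate and Christof [4], where it characterizes the directional differentiability of polyhedral sweeping processes. The elliptic dichotomy is of a different nature. For an obtuse wedge, the solution map of (VI) is directionally differentiable everywhere, and the obstruction only shows at second order. We are not aware of earlier versions of Theorem 5.4, of (1.3), or of Theorem 6.4.

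The paper is organized as follows. Section 2 fixes the notation, and Section 3 explains the mechanism for regular bilateral problems. Section 4 provides two finite-dimensional lemmas. The main results are proved in Sections 5 and 6, and Section 7 contains the applications.

## 2. Notation and basic concepts

We write $V:=H_0^1(\Omega)^m$, with norm $\|\nabla\cdot\|_{L^2}$ and dual $V^\star$. Throughout, $\max(1,2d/(d+2))<p<\infty$ is fixed, so that $X:=L^p(\Omega)^m$ embeds compactly into $V^\star$. The operator $\mathcal G:=(-\Delta)^{-1}$ acts componentwise and preserves order. The solution $S(u)$ minimizes $\frac12\|v\|_V^2-\langle u,v\rangle$ over $K$, and $S\colon V^\star\to V$ is nonexpansive [13]. We put $a^\pm:=\max(\pm a,0)$.

A map $C$ with values in a space of real functions on $\Omega$ is *pointwise convex* if

$$
C(\theta u+(1-\theta)u')\le\theta C(u)+(1-\theta)C(u')\quad\text{a.e.}
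$$

for all $u,u'$ and $\theta\in[0,1]$.

For a function $F$ of a real variable, a finite set $\mathcal T=\{t_0<\dots<t_N\}$, and $q\ge1$, let

$$
D_jF:=\frac{F(t_j)-F(t_{j-1})}{t_j-t_{j-1}},\qquad
\operatorname{curv}_q(F,\mathcal T):=\Big(\sum_{j=1}^{N-1}|D_{j+1}F-D_jF|^q\Big)^{1/q}.
$$

If $F$ takes values in a function space, this is understood pointwise a.e. in $\Omega$. For $F$ with values in a Euclidean space, $\operatorname{curv}_q(F)$ denotes the supremum over all $\mathcal T\subset[0,1]$. For Lipschitz $F$, this is a lower bound for the $q$-variation of $F'$, and $\operatorname{curv}_1(F)$ is the total variation of the distribution $F'$ on $(0,1)$.

The set $\partial_B^{sw}S(u)$ consists of all limits, in the weak operator topology, of Gâteaux derivatives $S'(u_n)$ with $u_n\to u$ in $V^\star$. The map $S\colon X\to V$ is *Newton differentiable* with this derivative if these sets are nonempty and, for each $u\in X$,

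$$
\sup_{G\in\partial_B^{sw}S(u+h)}\|S(u+h)-S(u)-Gh\|_V=o(\|h\|_X)\qquad\text{as }\|h\|_X\to0.
$$

## 3. Hidden convexity in the regular bilateral case

**Assumption 3.1 (standing assumptions for Section 3).**

- (VI) is the bilateral problem.
- The multiplier $M(u):=u+\Delta S(u)$ belongs to $L^p(\Omega)$ for all $u\in L^p(\Omega)$.

This covers the bilateral setting of [9] by [9, Lemma 6.4]. The implicit function studied there is $\Phi=(-M^-,M^+)$.

**Theorem 3.2 (convexity of the multiplier potentials).** *For all $u\in L^p(\Omega)$ and all $v\in K$ with $\Delta v\in L^p(\Omega)$,*

$$
\mathcal G\big(M(u)^\pm\big)\le\mathcal G\big((u+\Delta v)^\pm\big)\quad\text{a.e.} \tag{3.1}
$$

*Both potentials in $S(u)=\mathcal Gu-\mathcal G(M(u)^+)+\mathcal G(M(u)^-)$ are pointwise convex in $u$.*

*Proof.* Put $\lambda:=M(u)$, $\mu:=u+\Delta v$, and $e:=S(u)-v$, so that $-\Delta e=\mu-\lambda$. Testing (VI) with $S(u)-\eta e$, where $\eta\in C_c^\infty(\Omega)$ and $0\le\eta\le1$, gives $\lambda e\ge0$ a.e. Thus $\lambda=\lambda^+$ on $\{e>0\}$ and $\lambda^+=0$ on $\{e<0\}$. Since $e\in W^{2,p}_{\rm loc}(\Omega)$, we also have $\mu=\lambda$ a.e. on $\{e=0\}$. Kato's inequality now yields

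$$
-\Delta e^+\le\mathbf 1_{\{e>0\}}(\mu-\lambda)\le\mu^+-\lambda^+ .
$$

Hence $0\le e^+\le\mathcal G(\mu^+-\lambda^+)$. The other sign is symmetric.

For $u=\theta u_1+(1-\theta)u_2$, apply (3.1) with $v=\theta S(u_1)+(1-\theta)S(u_2)$. Then $u+\Delta v=\theta M(u_1)+(1-\theta)M(u_2)$, and the convexity of $a\mapsto a^\pm$ completes the proof. ∎

This argument cannot work for general data. For $\psi=\phi=0$, for example, $M(u)=u$ is an arbitrary element of $H^{-1}(\Omega)$.

## 4. Auxiliary results on normals and orthogonal projections

We call $I\subset\{1,\dots,k\}$ *independent* if the vectors $n_i$, $i\in I$, are linearly independent. The orthogonal projection onto their span is denoted by $Q_I$, with $Q_\emptyset=0$. Part (i) of the first lemma is classical.

**Lemma 4.1.** *Suppose that (1.2) holds.*

*(i) If some $a\in\mathbb R^m$ satisfies $n_i\cdot a>0$ for all $i\in I$, then $I$ is independent.*

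*(ii) There is a constant $\kappa_1$ such that, for all $\lambda,\lambda'\in[0,\infty)^k$ each of which has independent support,*

$$
\sum_i|\lambda_i-\lambda_i'|\le\kappa_1\Big|\sum_i(\lambda_i-\lambda_i')n_i\Big|.
$$

*In the bilateral case, $\kappa_1=1$.*

*Proof.* By (1.2), every $\mu\in\mathbb R^k$ satisfies

$$
\Big|\sum_i\mu_in_i\Big|^2\ge\Big|\sum_i\mu_i^+n_i\Big|^2+\Big|\sum_i\mu_i^-n_i\Big|^2 .
$$

If $\mu$ is supported in the set $I$ from (i) and the left-hand side vanishes, then both sums on the right vanish. Multiplying them by $a$ gives $\mu=0$.

For $\mu=\lambda-\lambda'$, the supports of $\mu^+$ and $\mu^-$ are contained in those of $\lambda$ and $\lambda'$. As there are finitely many independent sets, (ii) follows. In the bilateral case, (ii) is the identity $|a^+-b^+|+|a^--b^-|=|a-b|$. ∎

Invariant bodies like the following one, and Lyapunov functions like the one in the proof, come from the theory of polyhedral Skorokhod maps and stop operators [10, 14].

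**Lemma 4.2 (an invariant body).** *There is a compact convex set $\mathcal D\subset\mathbb R^m$ with $0\in\mathcal D$ such that*

$$
(\mathrm{Id}-Q_I)z+Q_Ie\in\mathcal D\qquad\text{for all }z\in\mathcal D,\ |e|\le1,\text{ and all }I.
$$

*In the bilateral case, one can take $\mathcal D=[-1,1]$.*

*Proof.* The last claim is clear. In general, choose $\gamma>0$ with

$$
|Q_{I\cup I'}z|^2\le\gamma\big(|Q_Iz|^2+|Q_{I'}z|^2\big)\qquad\forall z,\ I,\ I'.
$$

This is possible since both sides are nonnegative quadratic forms with the same kernel. Let $r(I):=\operatorname{rank}Q_I$, $s_0:=0$, and $s_{r+1}:=s_r+\gamma(s_r+1)+1$. The function

$$
\Theta(z):=\max_{I'}\big(|z|^2-|Q_{I'}z|^2+s_{r(I')}\big)
$$

is convex and satisfies $\Theta(z)\ge|z|^2$.

Let $z':=(\mathrm{Id}-Q_I)z+Q_Ie$, and let $I'$ attain the maximum at $z'$. Then $|Q_Iz'|\le1$, and comparison with the empty set gives $|Q_{I'}z'|^2\le s_{r(I')}$. If $r(I\cup I')>r(I')$, the term belonging to $I\cup I'$ would exceed $|z'|^2+s_{r(I')}\ge\Theta(z')$, which is impossible. Thus $z'-z\in\operatorname{range}Q_I\subset\operatorname{range}Q_{I'}$. The term belonging to $I'$ therefore has the same value at $z$ and $z'$, and $\Theta(z')\le\Theta(z)$. Take $\mathcal D:=\{\Theta\le\Theta(0)\}$. ∎

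We set $\kappa_2:=\max_{z\in\mathcal D}|z|$ and $\kappa:=\kappa_1\kappa_2$. This constant depends only on the normals, and $\kappa=1$ in the bilateral case.

## 5. Convex decomposition for arbitrary obstacles

**Assumption 5.1 (standing assumptions for Section 5).**

- $d\in\mathbb N$ is arbitrary, $K$ is as in (1.1), and $v_0\in K$ is fixed.
- The normals satisfy (1.2).

For $\varepsilon\in(0,1]$, let $\Pi$ be the pointwise Euclidean projection onto

$$
P_\varepsilon(x):=\{z\in\mathbb R^m\mid n_i\cdot z\le b_i(x)+\varepsilon\ \ \forall i\}.
$$

Given $u\in V^\star$, let $y=y^\varepsilon(u)$ be the minimizer over $V$ of

$$
\tfrac12\|y\|_V^2-\langle u,y\rangle+\tfrac1{2\varepsilon}\|y-\Pi y\|_{L^2}^2 .
$$

The last term is finite because $|y-\Pi y|\le|y-v_0|$. The minimizer is characterized by

$$
-\Delta y+\xi=u,\qquad\xi=(y-\Pi y)/\varepsilon. \tag{5.1}
$$

Comparison with $S(u)$ shows that $\|y\|_V$ and $\varepsilon\|\xi\|_{L^2}^2$ stay bounded as $\varepsilon\to0$. Weak accumulation points of $y$ thus lie in $K$, and their energy does not exceed that of $S(u)$. Consequently,

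$$
y^\varepsilon(u)\rightharpoonup S(u)\text{ in }V,\qquad\varepsilon\xi\to0\text{ in }L^2(\Omega)^m. \tag{5.2}
$$

Since $\xi$ is normal to $P_\varepsilon$ at $\Pi y$, we can write

$$
\xi=\sum_i\lambda_in_i,\qquad\min\big(\lambda_i,\ b_i+\varepsilon-n_i\cdot\Pi y\big)=0. \tag{5.3}
$$

Active indices satisfy $n_i\cdot(\Pi y-v_0)\ge\varepsilon$, so they form an independent set by Lemma 4.1(i). By Lemma 4.1(ii), $\lambda=\lambda^\varepsilon(u)$ is unique and is a Lipschitz function of $\xi$, with $\sum_i\lambda_i\le\kappa_1|\xi|$. In particular, $\lambda\in L^2(\Omega)^k$.

**Lemma 5.2 (convexity of the regularized potentials).** *The maps $w_i^\varepsilon:=(\mathcal G+\varepsilon)\lambda_i^\varepsilon\colon V^\star\to L^2(\Omega)$ are pointwise convex.*

*Proof.* The resolvent $J:=(\mathrm{Id}-\varepsilon\Delta)^{-1}\colon L^2(\Omega)\to H_0^1(\Omega)$ preserves order. For $w,\lambda\in L^2(\Omega)$, the equations $w=(\mathcal G+\varepsilon)\lambda$ and $w-Jw=\varepsilon\lambda$ are equivalent. Define $T_u\colon L^2(\Omega)^k\to L^2(\Omega)^k$ by

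$$
T_u(w)_i:=\max\Big(Jw_i,\ \ n_i\cdot\mathcal Gu-b_i-\varepsilon-\sum_{j\ne i}(n_i\cdot n_j)w_j\Big).
$$

This map is well defined because $-b_i\le-n_i\cdot v_0$. It is continuous and pointwise convex in $(u,w)$, and it preserves order in $w$ by (1.2).

Given $w$, put $\lambda:=(w-Jw)/\varepsilon$ and $z:=\mathcal Gu-\sum_jw_jn_j$. Then $w=T_u(w)$ is equivalent to

$$
\min(\lambda_i,\ b_i+\varepsilon-n_i\cdot z)=0\qquad\forall i.
$$

For $w=w^\varepsilon(u)$, we have $z=y-\varepsilon\xi=\Pi y$, so this holds by (5.3). Conversely, if it holds, then

$$
y:=z+\varepsilon\sum_i\lambda_in_i=\mathcal G\Big(u-\sum_i\lambda_in_i\Big)
$$

satisfies $\Pi y=z$, (5.1), and (5.3). Thus $w^\varepsilon(u)\ge0$ is the only fixed point of $T_u$.

Since $T_u(0)\ge0$, the iterates $T_u^n(0)$ increase. They are bounded by $w^\varepsilon(u)$, so they converge in $L^2$ to a fixed point, which must be $w^\varepsilon(u)$. By induction, each iterate is pointwise convex in $u$. The same is then true of the limit. ∎

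The potentials may diverge as $\varepsilon\to0$, but their increments do not.

**Lemma 5.3 (uniform stability of the multipliers).** *For all $u\in V^\star$ and $h\in X$,*

$$
\sum_i\mathcal G\big|\lambda_i^\varepsilon(u+h)-\lambda_i^\varepsilon(u)\big|\le\kappa\,\mathcal G|h|\quad\text{a.e.}
$$

*Proof.* Let $\delta$ and $\mu$ be the increments of $y$ and $\xi$ in (5.1). By Lemma 4.1(ii), it suffices to prove $\mathcal G|\mu|\le\kappa_2\mathcal G|h|$.

Fix $x$, put $z_s:=y^\varepsilon(u)(x)+s\delta(x)$, and let $I(x,s)$ be the active set at $\Pi z_s$. On the set of all $s$ with $I(x,s)=I$, the vector $z_s-\Pi z_s$ lies in the range of $Q_I$, and $Q_I\Pi z_s$ is constant. The derivative of the Lipschitz function $s\mapsto z_s-\Pi z_s$ therefore equals $Q_I\delta(x)$ a.e. on that set. Hence

$$
\mu=\varepsilon^{-1}B\delta,\qquad-\Delta\delta+\varepsilon^{-1}B\delta=h,\qquad B(x):=\int_0^1Q_{I(x,s)}\,\mathrm ds .
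$$

The matrix function $B$ is measurable, and its values are convex combinations of the $Q_I$.

Let $0\le g\in L^2(\Omega)$ and $\tau:=\mathcal Gg$. Put $e:=\mu/|\mu|$ where $\mu\ne0$ and $e:=0$ elsewhere. Consider the nonempty closed set

$$
\mathcal C:=\{z\in L^2(\Omega)^m\mid z(x)\in\tau(x)\mathcal D\text{ a.e.}\}.
$$

It is described by the inequalities $a\cdot z\le\sigma(a)\tau$, $a\in\mathbb Q^m$, where $\sigma\ge0$ is the support function of $\mathcal D$. Since $J$ preserves order and $J\tau=\tau-\varepsilon Jg\le\tau$, we have $J\mathcal C\subset\mathcal C$. By Lemma 4.2, the map

$$
z\mapsto J\big((\mathrm{Id}-B)z+\tau Be\big)
$$

thus sends $\mathcal C$ into itself. It is a strict contraction in $L^2$, because $0\le B\le\mathrm{Id}$ and $\|J\|_{L^2\to L^2}<1$ by Poincaré's inequality. Its fixed point $z\in V\cap\mathcal C$ solves

$$
-\Delta z+\varepsilon^{-1}Bz=\varepsilon^{-1}\tau Be .
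$$

Using the symmetry of $B$ and $|z|\le\kappa_2\tau$, we obtain

$$
\int_\Omega g\,\mathcal G|\mu|\,\mathrm dx=\varepsilon^{-1}\int_\Omega\tau Be\cdot\delta\,\mathrm dx=\int_\Omega z\cdot h\,\mathrm dx\le\kappa_2\int_\Omega g\,\mathcal G|h|\,\mathrm dx .
$$

As $g\ge0$ was arbitrary, the claim follows. ∎

**Theorem 5.4 (convex decomposition).** *For every $u\in V^\star$, there are pointwise convex maps $C_1,\dots,C_k\colon X\to H_0^1(\Omega)$ with $C_i(0)=0$ such that, for all $h,h'\in X$,*

$$
S(u+h)=S(u)+\mathcal Gh-\sum_iC_i(h)\,n_i, \tag{5.4}
$$

$$
\sum_i|C_i(h)-C_i(h')|\le\kappa\,\mathcal G|h-h'|\quad\text{a.e.}, \tag{5.5}
$$

$$
\|C_i(h)-C_i(h')\|_{H_0^1(\Omega)}\le\kappa\,\big\||h-h'|\big\|_{H^{-1}(\Omega)}. \tag{5.6}
$$

*Proof.* Put $C_i^\varepsilon(h):=\mathcal G(\lambda_i^\varepsilon(u+h)-\lambda_i^\varepsilon(u))$. These maps satisfy (5.4) with $y^\varepsilon$ in place of $S$, and they satisfy (5.5) by Lemma 5.3. With $\mu:=\lambda_i^\varepsilon(u+h)-\lambda_i^\varepsilon(u+h')$ and $f:=\kappa|h-h'|$, two applications of that lemma give

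$$
\|\mathcal G\mu\|_{H_0^1}^2=\int_\Omega\mu\,\mathcal G\mu\,\mathrm dx\le\int_\Omega|\mu|\,\mathcal Gf\,\mathrm dx=\int_\Omega f\,\mathcal G|\mu|\,\mathrm dx\le\int_\Omega f\,\mathcal Gf\,\mathrm dx=\|f\|_{H^{-1}}^2 .
$$

So (5.6) holds as well, and the $C_i^\varepsilon$ are uniformly Lipschitz on the separable space $X$. A diagonal argument yields a sequence $\varepsilon\to0$ along which $C_i^\varepsilon(h)\rightharpoonup C_i(h)$ in $H_0^1(\Omega)$ for all $h$ and $i$. In view of (5.2), the relations (5.4) to (5.6) pass to the limit.

Again by (5.2), $\varepsilon\lambda_i^\varepsilon\to0$ in $L^2(\Omega)$ for each fixed load. Thus $C_i(h)$ is also the $L^2$-limit of $w_i^\varepsilon(u+h)-w_i^\varepsilon(u)$, and $C_i$ is pointwise convex by Lemma 5.2. ∎

**Corollary 5.5 (universal curvature bound).** *For all $u\in V^\star$, $h\in X$, and finite $\mathcal T\subset\mathbb R$,*

$$
\operatorname{curv}_1\big(t\mapsto S(u+th),\mathcal T\big)\le2\kappa\,\mathcal G|h|\quad\text{a.e. in }\Omega .
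$$

*In the bilateral case, the constant $2\kappa=2$ is optimal.*

*Proof.* The difference quotients $D_jC_i$ of $t\mapsto C_i(th)$ increase with $j$. By (5.4), the left-hand side is at most $\sum_i(D_NC_i-D_1C_i)$, and (5.5) gives the bound.

For $h\ge0$ and $\phi=-\psi=\mathcal Gh$, one has $S(th)=\max(-1,\min(t,1))\,\mathcal Gh$. Equality then holds for $u=0$ and $\mathcal T=\{-2,-1,1,2\}$. ∎

A uniform gap between the obstacles, as assumed in [9], allows us to pass from $X$ to all of $V^\star$.

**Theorem 5.6 (decomposition on the dual space).** *Suppose that*

$$
n_i\cdot v_0\le b_i-\beta\quad\text{a.e. for all }i\text{ and some constant }\beta>0. \tag{5.7}
$$

*Then, for every $g\in L^\infty(\Omega)^m$, the function $u\mapsto\langle g,S(u)\rangle$ is a difference of two continuous convex functions on $V^\star$.*

*Proof.* By (5.1) and (5.3),

$$
\beta\sum_i\int_\Omega\lambda_i\,\mathrm dx\le\int_\Omega\xi\cdot(\Pi y-v_0)\,\mathrm dx\le\langle u+\Delta y,y-v_0\rangle\le\tfrac14\|u+\Delta v_0\|_{V^\star}^2 .
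$$

For $f=(g\cdot n_i)^\pm$, we have $\mathcal Gf\in L^\infty(\Omega)$. The nonnegative convex functions

$$
u\mapsto\int_\Omega fw_i^\varepsilon(u)\,\mathrm dx=\int_\Omega(\mathcal Gf+\varepsilon f)\lambda_i^\varepsilon(u)\,\mathrm dx
$$

are thus bounded, and hence Lipschitz, on bounded subsets of $V^\star$, uniformly in $\varepsilon$. Along a sequence $\varepsilon\to0$, they converge pointwise to continuous convex functions. It remains to test the identity $\Pi y=\mathcal Gu-\sum_iw_i^\varepsilon(u)n_i$ with $g$ and to use (5.2). ∎

## 6. Infinite curvature in the obtuse case

**Assumption 6.1 (standing assumptions for Section 6).**

- $d\ge2$.
- The $b_i$ are positive real constants, and no inequality in the description of $P:=\{z\mid n_i\cdot z\le b_i\ \forall i\}$ is redundant.

The following known fact, see [4, section 2], says that (1.2) fails precisely when $P$ has an obtuse dihedral angle.

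**Lemma 6.2.** *If (1.2) fails, then, after renumbering, $c:=n_1\cdot n_2\in(0,1)$ and there is a point $z_0\in P$ at which exactly the first two constraints are active.*

*Proof.* Otherwise, $n_i\cdot n_j\le0$ holds for all adjacent facets. The $i$th facet is cut out of its hyperplane by the inequalities of the adjacent facets. So the projection $z+sn_i$, $s\ge0$, of any $z\in P$ onto this hyperplane belongs to $P$. If $z$ lies in the relative interior of any other facet, with index $j$, then $s>0$ and thus $n_i\cdot n_j\le0$. This is (1.2). ∎

Until the end of the proof of Theorem 6.4, we fix such $c$ and $z_0$. If $a\in L^\infty(\Omega)$ and $a^+$ has compact support, let $\mathcal Ra$ be the solution of the scalar obstacle problem with lower obstacle $a$ and load zero. It is the least superharmonic majorant of $a$ in $H_0^1(\Omega)$ [13, chapter II]. The map $\mathcal R$ is order preserving, positively homogeneous, and nonexpansive in $L^\infty(\Omega)$, and $\mathcal Ra=\mathcal Ra^+\ge0$.

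For a pair $a=(a_1,a_2)$ of such functions, Banach's fixed-point theorem gives a unique nonnegative bounded solution of

$$
w_1=\mathcal R(a_1-cw_2),\qquad w_2=\mathcal R(a_2-cw_1). \tag{6.1}
$$

This solution depends only on $a^+$, is positively homogeneous in $a$, and is Lipschitz in $a$ with constant $1/(1-c)$ in the maximum norm. We put $W(a):=\int_\Omega w_1\,\mathrm dx$.

In the next lemma, the contact set of the second constraint advances in $\ell^{-2}$ steps of width $\ell$. Each step makes the first constraint active for a short time, and each of these contacts changes the slope of $W$ by almost the order $\ell$.

**Lemma 6.3 (many short contacts).** *For each nonempty open $O\subset\Omega$, there is a set $\mathcal B\subset C_c^\infty(O)^2$, bounded in every $C^\nu$-norm, with the following property. For all $q\in[1,2)$ and $\Lambda>0$, there exist $\alpha\in C_c^\infty(O)^2$, $\chi\in\mathcal B$, and a finite set $\mathcal T\subset[0,\infty)$ such that*

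$$
\alpha\le0\le\chi,\qquad\operatorname{curv}_q\big(t\mapsto W(\alpha+t\chi),\mathcal T\big)>\Lambda .
$$

*Proof.* Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$, and denote planar discs by $B_r(z)$ and $B_r:=B_r(0)$. Let

$$
\mathcal Q:=(-1,1)^{d-2},\qquad\varphi(x''):=\prod_l\cos(\pi x_l''/2),\qquad\omega:=(d-2)\pi^2/4,
$$

so that $-\Delta\varphi=\omega\varphi$. For $d=2$, the factor $\mathcal Q$ is dropped and $\varphi=1$.

Translating and dilating $\Omega$ only multiplies $W$ by a constant. We may thus assume that $Z:=B_3\times\mathcal Q$ has its closure in $O$. Fix $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and $\zeta=1$ on $Z$. The function $\tau:=\mathcal G1$ is smooth and positive in $\Omega$. The *torsion function* of an open set $U$ is the solution in $H_0^1(U)$ of $-\Delta v=1$, extended by zero.

*Step 1: a chain of sets.* Let $\ell$ be small with $1/\ell\in\mathbb N$. For each $r\in\{1,1+\ell,\dots,2-\ell\}$, choose $1/\ell$ equidistant points on $\partial B_r$. The discs of radius $\ell$ around these points have disjoint closures and lie in $B_{r+\ell}$. Add them to $B_r$ one at a time. Taking all $r$ together, we get $N:=\ell^{-2}$ nested sets, which we number as $\Sigma_1\supset\dots\supset\Sigma_N$. Put $\Sigma_{N+1}:=\emptyset$ and $U_j:=\Sigma_j\times\mathcal Q$.

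Let $\sigma_j$ and $\tau_j$ be the torsion functions of $\Sigma_j$ and $U_j$. The $\tau_j$ decrease with $j$, satisfy $-\Delta\tau_j\le1$ in $\Omega$, and are continuous by the exterior cone condition. Since $\Sigma_j\subset B_2$, we have $\sigma_j\le1$, and the comparison principle gives

$$
\tau_j\ge\sigma_j\varphi/(1+\omega)\quad\text{in }U_j .
$$

Let $B_\ell(z)$, $|z|=r$, be the disc added last to $\Sigma_j$. The function $\sigma_j$ is superharmonic in this disc and dominates $(r^2-|x'|^2)^+/4$. For $x'\in B_{\ell/4}(z)$, we have $B_{\ell/2}(z)\subset B_{3\ell/4}(x')\subset B_\ell(z)$. The mean value inequality therefore gives $\sigma_j(x')\ge c_0\ell$ with an absolute constant $c_0>0$. Define

$$
z_j:=\Big(1+\frac{\ell}{8r}\Big)z,\qquad E_j:=B_{\ell/8}(z_j)\times\tfrac34\mathcal Q,\qquad E_j':=B_{\ell/16}(z_j)\times\tfrac12\mathcal Q .
$$

Since $B_{\ell/8}(z_j)\subset B_{\ell/4}(z)\setminus B_r$, we have $E_j\subset U_j\setminus U_{j+1}$. In particular, the $E_j$ are disjoint. For $\varepsilon:=c_1\ell$ with a suitable $c_1=c_1(d)>0$, we have shown that

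$$
\tau_i\ge2\varepsilon\text{ on }E_j\text{ if }i\le j,\qquad\tau_i=0\text{ on }E_j\text{ if }i>j. \tag{6.2}
$$

*Step 2: the second obstacle.* For $0\le t<N+1$, let

$$
\rho(t):=\sum_{j=1}^N\min\big(1,(j-t)^+\big)\tau_j,\qquad a_2(t):=t\zeta\tau-\rho(0).
$$

We claim that

$$
\mathcal Ra_2(t)=a_2(t)+\rho(t)\quad\text{on }Z. \tag{6.3}
$$

The function

$$
v:=t\tau-\rho(0)+\rho(t)=\int_0^t(\tau-\tau_{\lceil s\rceil})\,\mathrm ds
$$

is a superharmonic majorant of $a_2(t)$. Hence $0\le v-\mathcal Ra_2(t)\le v-a_2(t)=\rho(t)$ on $Z$. For $j=\lfloor t\rfloor+1$, we have $\rho(t)\in H_0^1(U_j)$, and $v$ is harmonic in $U_j$. So $v-\mathcal Ra_2(t)$ vanishes on $Z\setminus U_j$, and on $U_j$ it is a nonnegative subharmonic element of $H_0^1(U_j)$. It therefore vanishes on $Z$, which proves (6.3).

*Step 3: the first obstacle.* Choose a continuous function $\theta$ with compact support in $\bigcup_jE_j$ such that $0\le\theta\le j+\frac14$ on $E_j$ and $\theta=j+\frac14$ on $E_j'$. Put

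$$
a_1(t):=c\big(a_2(t)+\varepsilon(\theta-t\zeta)\big).
$$

Then $a(t)=\alpha+t\chi$ with

$$
\alpha=\big(c(\varepsilon\theta-\rho(0)),\,-\rho(0)\big),\qquad\chi=\big(c\zeta(\tau-\varepsilon),\,\zeta\tau\big).
$$

By (6.2), we have $\rho(t)\ge2\varepsilon(j-t)^+$ and $\rho(j)=0$ on $E_j$. In particular, $\alpha\le0$. For small $\ell$, we also have $\chi\ge0$, and $\chi$ belongs to the fixed segment $\mathcal B$ obtained by letting $\varepsilon$ range over $[0,1]$.

The function $f(t):=a_1(t)-c\mathcal Ra_2(t)$ is nonpositive outside $\bigcup_jE_j$. By (6.3),

$$
f(t)=c\big(\varepsilon(\theta-t)-\rho(t)\big)\quad\text{on }E_j .
$$

If $t\in\frac12+\mathbb Z$, then $\theta-t\le2(j-t)^+$ on $E_j$ for every $j$, so $f(t)\le0$ in $\Omega$. In this case, $(0,\mathcal Ra_2(t))$ solves (6.1), and

$$
W(a(t))=0\qquad\text{for }t=\tfrac12,\tfrac32,\dots,N+\tfrac12. \tag{6.4}
$$

If $t=j\in\{1,\dots,N\}$, then $w_2\le\mathcal Ra_2(j)$ implies

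$$
w_1\ge f(j)=c\varepsilon/4\quad\text{on }E_j'. \tag{6.5}
$$

*Step 4: the size of a contact.* Fix $0<s<2/q-1$ and $R\in(0,1]$ with $4\omega R^2\le s^2$. The function

$$
\frac{c\varepsilon}4\Big(\frac\ell{16}\Big)^s\big(|x'-z_j|^{-s}-R^{-s}\big)\varphi(2x'')
$$

is subharmonic on $\{\ell/16<|x'-z_j|<R\}\times\frac12\mathcal Q\subset Z$, because the planar Laplacian of $|x'|^{-s}$ is $s^2|x'|^{-s-2}$. It is at most $c\varepsilon/4$ on the inner boundary and vanishes on the rest of the boundary. By (6.5), it lies below the nonnegative superharmonic function $w_1$. Integration gives

$$
W(a(j))\ge c_2\ell^{1+s}
$$

for small $\ell$, with $c_2>0$ independent of $\ell$ and $j$.

Let $\mathcal T:=\{\frac12,1,\frac32,\dots,N+\frac12\}$. By (6.4), the difference quotient changes by $4W(a(j))$ at $t=j$. Hence

$$
\operatorname{curv}_q(W\circ a,\mathcal T)\ge4c_2\,\ell^{1+s-2/q},
$$

which exceeds $\Lambda$ for small $\ell$. Finally, $\alpha$ is continuous, nonpositive, and compactly supported in $O$, and $W$ is continuous in the maximum norm. We may thus replace $\alpha$ by a mollification. ∎

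**Theorem 6.4 (infinite curvature along a smooth line).** *If (1.2) fails, then there are $u,h\in C_c^\infty(\Omega)^m$ such that $F(t):=\int_\Omega S(u+th)\,\mathrm dx$ satisfies $\operatorname{curv}_q(F)=\infty$ for all $q\in[1,2)$.*

*Proof.* Let $O_1,O_2,\dots$ be disjoint balls in a ball $O_0$ whose closure lies in $\Omega$, and put $q_\nu:=2-1/\nu$. We claim that, for any $\gamma_\nu>0$, there are an affine map $a^\nu\colon\mathbb R\to C_c^\infty(O_\nu)^2$ and a finite set $\mathcal T_\nu\subset[2^{-\nu},2^{1-\nu}]$ with

$$
\max_{t\in[0,1]}\|a^\nu(t)\|_{C^\nu}\le\gamma_\nu,\qquad a^\nu(t)\le0\text{ for }t\le2^{-\nu},\qquad\operatorname{curv}_{q_\nu}(W\circ a^\nu,\mathcal T_\nu)>\nu. \tag{6.6}
$$

To see this, apply Lemma 6.3 to $O_\nu$. First choose $\eta>0$ with $\eta\|\chi\|_{C^\nu}\le\gamma_\nu/2$ for all $\chi\in\mathcal B$. Then take $\alpha,\chi,\mathcal T$ for $q=q_\nu$ and $\Lambda=\nu/\eta$, and set

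$$
a^\nu(t):=\eta\big(\sigma\alpha+(t-2^{-\nu})\chi\big),\qquad\mathcal T_\nu:=2^{-\nu}+\sigma\mathcal T .
$$

By the homogeneity of $W$, this multiplies the curvature by $\eta$ for every $\sigma>0$. A sufficiently small $\sigma$ gives the claim.

Start with a small $\gamma_1$. Once $a^\nu$ is chosen, take $\gamma_{\nu+1}\le\gamma_\nu/2$ so small that the last inequality in (6.6) survives all perturbations of $a^\nu$ of maximum norm at most $2\gamma_{\nu+1}$. Then $a:=\sum_\nu a^\nu$ is affine in $t$, has smooth coefficients supported in $\overline{O_0}$, and is bounded by $2\gamma_1$ for $t\in[0,1]$.

For $t\in\mathcal T_\nu$, the summands with index less than $\nu$ are nonpositive. Since the supports are disjoint, they do not affect $a(t)^+$. The summands with index greater than $\nu$ have total norm at most $2\gamma_{\nu+1}$. Therefore $\operatorname{curv}_{q_\nu}(W\circ a,\mathcal T_\nu)>\nu$ for all $\nu$. As $\operatorname{curv}_q$ is nonincreasing in $q$,

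$$
\operatorname{curv}_q(W\circ a)=\infty\qquad\forall q\in[1,2). \tag{6.7}
$$

It remains to realize (6.1) by (VI). Choose $e_1,e_2\in\mathbb R^m$ with $e_i\cdot n_j=\delta_{ij}$ for $i,j\in\{1,2\}$, and $\zeta_0\in C_c^\infty(\Omega)$ with $0\le\zeta_0\le1$ and $\zeta_0=1$ on $O_0$. Define

$$
Y(t):=\zeta_0z_0+a_1(t)e_1+a_2(t)e_2,\qquad u+th:=-\Delta Y(t).
$$

Fix $t\in[0,1]$. For $i=1,2$, the function $\tilde a_i:=n_i\cdot Y-b_i=a_i-b_i(1-\zeta_0)$ has the same positive part as $a_i$. So $a$ and $\tilde a$ yield the same solution $(w_1,w_2)$ of (6.1). Put

$$
y:=Y-w_1n_1-w_2n_2 .
$$

Then $n_1\cdot y-b_1=\tilde a_1-cw_2-w_1\le0$, and likewise for the second constraint. All other constraints hold strictly on the segment $[0,z_0]$, and $\|y-\zeta_0z_0\|_\infty$ is bounded by a fixed multiple of $\gamma_1$. Thus $y\in K$ if $\gamma_1$ was chosen small enough.

For $v\in K$, we have $w_1-n_1\cdot(v-y)\ge\tilde a_1-cw_2$. This function is therefore admissible in the obstacle problem for $w_1$, and the analogous statement holds for $w_2$. Adding the two variational inequalities gives

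$$
\langle-\Delta y-u-th,v-y\rangle=-\sum_{i=1}^2\int_\Omega\nabla w_i\cdot\nabla\big(n_i\cdot(v-y)\big)\,\mathrm dx\ge0 .
$$

Hence $y=S(u+th)$. The function $e_1\cdot F(t)+W(a(t))=\int_\Omega e_1\cdot Y(t)\,\mathrm dx$ is affine in $t$, so (6.7) proves the theorem. ∎

**Corollary 6.5 (classification).** *The following are equivalent.*

*(i) $P$ has no obtuse dihedral angle.*

*(ii) Each component of $S\colon X\to V$ is a difference of two pointwise convex maps from $X$ to $H_0^1(\Omega)$.*

*(iii) For all $u,h\in C_c^\infty(\Omega)^m$, there is a $q\in[1,2)$ with $\operatorname{curv}_q\big(t\mapsto\int_\Omega S(u+th)\,\mathrm dx\big)<\infty$.*

*Proof.* Lemma 6.2 and Theorem 5.4 show that (i) implies (ii). A finite convex function on $\mathbb R$ has finite $\operatorname{curv}_1$, so (ii) implies (iii). Theorem 6.4 shows that (iii) implies (i). ∎

**Remark 6.6.**

- No continuity is required of the convex maps in (ii).
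- If $P$ is a wedge, a linear change of the components turns $K$ into a product of unilateral constraint sets. Then $K$ is polyhedric and $S$ is directionally differentiable everywhere [11, 16], whatever the angle.
- We do not know whether (i) is necessary for $d=1$, nor whether $\operatorname{curv}_2$ is always finite in the obtuse case.

## 7. Applications to Newton-type methods

We first return to differentiability. The set $K$ is *polyhedric* if, for every $u\in V^\star$ and $y=S(u)$, the intersection of $\ker(u+\Delta y)$ with $\mathbb R_+(K-y)$ is dense in its intersection with the closure of that cone. In this case, $S$ is directionally differentiable, and $S'(u;h)$ is the projection of $\mathcal Gh$ onto a closed convex cone [11, 16]. Bilateral sets are polyhedric, and so are the sets (1.1) with linearly independent normals. See [18] for affine constraints whose active normals are linearly independent.

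**Corollary 7.1.** *Suppose that (1.2) and (5.7) hold and that $K$ is polyhedric.*

*(i) The points at which $S\colon V^\star\to V$ is not Gâteaux differentiable are covered by countably many graphs, over closed hyperplanes, of differences of Lipschitz convex functions.*

*(ii) $S\colon X\to V$ is Newton differentiable with derivative $\partial_B^{sw}S$.*

*Proof.* By Zajíček's theorem [19], the non-Gâteaux points of a continuous convex function on a separable Banach space admit a covering as in (i). Apply this to the convex functions of Theorem 5.6, for a countable family of $g\in L^\infty(\Omega)^m$ that is dense in $V^\star$. Outside the resulting exceptional set, $S'(u;\cdot)$ is linear. This proves (i). The Gâteaux points are thus dense by Baire's theorem. Since the derivatives have norm at most one, $\partial_B^{sw}S$ has nonempty values.

For (ii), let $t_n\downarrow0$, $\|h_n\|_X=1$, and $G_n\in\partial_B^{sw}S(u+t_nh_n)$. By a subsequence argument, we may assume $h_n\to h$ in $V^\star$. As $S$ is Lipschitz, $(S(u+t_nh_n)-S(u))/t_n\to\delta:=S'(u;h)$. We have to show $G_nh_n\to\delta$.

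Fix $g\in L^\infty(\Omega)^m$ and write $\langle g,S(\cdot)\rangle=F_1-F_2$ as in Theorem 5.6. Choose Gâteaux points $u_n$ with $(u_n-u)/t_n\to h$ and $\langle g,(S'(u_n)-G_n)h\rangle\to0$. By convexity,

$$
\frac{F_l(u_n)-F_l(u_n-t_nh)}{t_n}\le F_l'(u_n;h)\le\frac{F_l(u_n+t_nh)-F_l(u_n)}{t_n},\qquad l=1,2 .
$$

Both bounds tend to $F_l'(u;h)$, since $F_l$ is locally Lipschitz. As $g$ was arbitrary and $\|G_n\|\le1$, we get $G_nh_n\rightharpoonup\delta$ in $V$.

We conclude with the energy argument of [9, Theorem 4.4]. Projections onto cones satisfy $\|\delta\|_V^2=\langle h,\delta\rangle$. The same identity at Gâteaux points and weak lower semicontinuity give $\|G_nh_n\|_V^2\le\langle h_n,G_nh_n\rangle\to\|\delta\|_V^2$. The convergence is therefore strong. ∎

The order structure behind Lemma 5.2 also has an algorithmic consequence. Let $A\in\mathbb R^{N\times N}$ be a nonsingular M-matrix, acting on functions of the nodes $x\in\{1,\dots,N\}$. Given $u(x)\in\mathbb R^m$ and $b_i(x)\in\mathbb R$, the discrete version of (VI) is

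$$
Ay+\sum_i\lambda_in_i=u,\qquad\min(\lambda_i,\ b_i-n_i\cdot y)=0\quad\forall i. \tag{7.1}
$$

We call a set $\mathcal A$ of pairs $(i,x)$ *admissible* if $\{i\mid(i,x)\in\mathcal A\}$ is independent for each $x$.

**Algorithm 7.2 (primal-dual active set method).** Choose an admissible $\mathcal A$, for example $\mathcal A=\emptyset$, and repeat:

1. Solve the first equation in (7.1) subject to $n_i\cdot y(x)=b_i(x)$ for $(i,x)\in\mathcal A$ and $\lambda_i(x)=0$ for $(i,x)\notin\mathcal A$.
2. Stop if $(y,\lambda)$ solves (7.1).
3. Replace $\mathcal A$ by $\mathcal A':=\{(i,x)\mid\lambda_i(x)+n_i\cdot y(x)-b_i(x)>0\}$.

This is the undamped semismooth Newton method for (7.1), with one multiplier per inequality. For a single obstacle, its global convergence is proved in [12]. For two obstacles, other finite methods are given in [17] and, by nested policy iteration, in [3]. In terms of the potentials $A^{-1}\lambda_i$, the monotonicity argument for policy iteration [3] applies without any nesting.

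**Theorem 7.3 (global finite convergence).** *Suppose that (1.2) holds and that, for each node $x$, some $z_x\in\mathbb R^m$ satisfies $n_i\cdot z_x<b_i(x)$ for all $i$. Then Algorithm 7.2 is well defined, the potentials $w_i=A^{-1}\lambda_i$ are nondecreasing along the iteration, and the algorithm stops after finitely many steps.*

*Proof.* Let $\Gamma:=(n_i\cdot n_j)_{ij}$. In terms of $w$, step 1 is a square linear system with the matrix

$$
(L_{\mathcal A}w)_i(x):=\begin{cases}(\Gamma w(x))_i&\text{if }(i,x)\in\mathcal A,\\ (Aw_i)(x)&\text{otherwise.}\end{cases}
$$

Its off-diagonal entries are nonpositive. Since $\Gamma$ is positive semidefinite, the Perron–Frobenius theorem, applied to the irreducible blocks of the nonnegative matrix $2\,\mathrm{Id}-\Gamma$, gives a vector $\alpha>0$ with $\Gamma\alpha\ge0$. If $\mathcal A$ is admissible, there are also vectors $a(x)\in\mathbb R^k$ with $(\Gamma a(x))_i=1$ for $(i,x)\in\mathcal A$. For small $\eta>0$, the vector

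$$
\bar w_i:=\alpha_iA^{-1}\mathbf 1+\eta a_i
$$

satisfies $\bar w>0$ and $L_{\mathcal A}\bar w>0$. Hence $L_{\mathcal A}$ is a nonsingular M-matrix, and step 1 has a unique solution.

After step 1, one of the numbers $\lambda_i(x)$ and $n_i\cdot y(x)-b_i(x)$ vanishes for each pair $(i,x)$. So both are nonnegative on $\mathcal A'$ and both are nonpositive elsewhere. On $\mathcal A'$, this gives $n_i\cdot(y(x)-z_x)>0$, and $\mathcal A'$ is admissible by Lemma 4.1(i).

The next iterate $w'$ satisfies

$$
\big(L_{\mathcal A'}(w'-w)\big)_i(x)=\begin{cases}n_i\cdot y(x)-b_i(x)&\text{if }(i,x)\in\mathcal A',\\-\lambda_i(x)&\text{otherwise.}\end{cases}
$$

The right-hand side is nonnegative, and it vanishes only if $(y,\lambda)$ solves (7.1). Until the algorithm stops, we thus have $w'\ge w$ and $w'\ne w$. No active set can occur twice, and there are only finitely many. ∎

## References

[1] J.-M. Bismut, *Sur un problème de Dynkin*, Z. Wahrsch. Verw. Gebiete, 39 (1977), pp. 31–53.

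[2] S. Blomeyer and C. Christof, *Directional differentiability for the solution map of the bilateral parabolic obstacle problem*, arXiv:2609.12979, 2026.

[3] O. Bokanowski, S. Maroso, and H. Zidani, *Some convergence results for Howard's algorithm*, SIAM J. Numer. Anal., 47 (2009), pp. 3001–3026.

[4] M. Brokate and C. Christof, *Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets*, arXiv:2503.17740, 2025.

[5] M. Brokate and M. Ulbrich, *Newton differentiability of convex functions in normed spaces and of a class of operators*, SIAM J. Optim., 32 (2022), pp. 1265–1287.

[6] H. Chen and D. D. Yao, *Fundamentals of Queueing Networks*, Springer, New York, 2001.

[7] C. Christof, *Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities*, SIAM J. Control Optim., 57 (2019), pp. 192–218.

[8] C. Christof and G. Wachsmuth, *Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control*, SIAM J. Control Optim., 61 (2023), pp. 1162–1186.

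[9] C. Christof and G. Wachsmuth, *Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems*, arXiv:2308.15289, 2023.

[10] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep., 35 (1991), pp. 31–62.

[11] A. Haraux, *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities*, J. Math. Soc. Japan, 29 (1977), pp. 615–631.

[12] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2002), pp. 865–888.

[13] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, SIAM, Philadelphia, 2000.

[14] P. Krejčí, *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*, Gakkōtosho, Tokyo, 1996.

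[15] R. Martyr, *Solving finite time horizon Dynkin games by optimal switching*, arXiv:1411.4438.

[16] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[17] J.-S. Pang, *On a class of least-element complementarity problems*, Math. Programming, 16 (1979), pp. 111–126.

[18] G. Wachsmuth, *Pointwise constraints in vector-valued Sobolev spaces*, Appl. Math. Optim., 77 (2018), pp. 463–497.

[19] L. Zajíček, *On the differentiation of convex functions in finite and infinite dimensional spaces*, Czechoslovak Math. J., 29 (1979), pp. 340–348.
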